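# Smooth Handovers without Discretization Error: Near-Minimax Dynamic Regret for Integral Associations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network controller must attach each of $I$ users to one of $J$ base stations before it sees the channel conditions, and it pays for every handover (HO). Kalntis et al. bound the expected dynamic regret of this problem over $T$ slots by $O(\sqrt{T(1+P_T)})$ plus a discretization error linear in $T$, where $P_T$ is the benchmark's total HO delay. We remove the linear term at the price of logarithmic factors. Our bound holds against every integral benchmark, for all channel sequences that are fixed in advance and have log-rates of bounded spread. The number of base stations enters it only through logarithms. We also prove a lower bound. When the HO delays are within a constant factor of one another, the two bounds determine the minimax regret up to a factor $O(\log^2(IJT))$, jointly in the horizon, the benchmark's delay, the network size, the rate spread and the weight of the HO cost. The algorithm solves $O(\log T)$ convex programs of size $O(IJ)$ per slot.

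## I. Introduction

**Motivation.** The association of user equipments (UEs) with base stations (BSs) has to follow the radio conditions, yet every change interrupts service. Kalntis et al. [1] formulate this trade-off as a smoothed online learning problem. Their algorithm, LDA, learns a fractional association and samples an implementable one in each slot. Their main theorem states that
$$\mathbb E[\mathcal R_T]\le O\big(\sqrt{T(1+P_T)}\big)+G_fT\sqrt{I-I/J},\tag{1}$$
where $G_f$ is a constant of the objective. Because of the last term, (1) does not make the average regret vanish. The authors suggest that renormalizing a step size can remove this term, but give no derivation. Their later work [2] retains a non-vanishing discretization error.

Sampling causes two losses. It perturbs the cell loads, which lowers the throughput utility, and it triggers HOs even when the fractional association is constant. Generic remedies cost polynomial factors in $I$ and $J$, which are large in a cellular network. We ask how much regret integral decisions really require.

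**Methods & Contributions.** Our learners hold one association for a block of slots. Once per block, during a random window, they switch to an association that strongly overreacts to the recent channel trend. In expectation, this excursion recovers what was lost by holding still. The main difficulty is that the excursion disturbs the cell loads. We control the disturbance with a price problem whose potential telescopes across time scales.

Under the assumptions of Sec. III, we obtain the following results.

- We give an algorithm with integral decisions and no linear regret term (Theorem 1). It handles arbitrary positive HO delays and does not need to know $P_T$.
- We prove a lower bound for all randomized controllers (Theorem 2). When the ratio of HO delays is bounded, this settles the minimax regret up to logarithmic factors.
- We show that $3\lceil\sqrt T\rceil$ reconfigurations suffice for near-optimal throughput regret against fixed associations, whatever the network size (Sec. V).

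## II. Background & Related Work

**Smoothed Online Learning.** For continuous decisions, the rate $O(\sqrt{T(1+P_T)})$ is due to Zhang et al., first without [3] and then with [4] switching costs. The HO algorithms of [1], [2] build on these works. Like them, we run experts with geometrically spaced steps under a meta-learner.

**Learning with Few Switches.** Lazy algorithms for static regret are known for experts, combinatorial sets and convex sets [5]–[9]. The closest results for moving benchmarks are those of Daniely and Mansour [10] for experts, and of Mhaisen and Iosifidis [11] for convex sets with a flat fee per change. Both give regret $\tilde O(\sqrt{T(1+S_T)})$, where $S_T$ counts the slots in which the benchmark changes. The latter also gives $\tilde O(T^{2/3}(1+P_T)^{1/3})$.

Either result can be used to remove the linear term of (1), but with a suboptimal dependence on the network. Table I shows what we obtain by substituting our parameters into their $S_T$ bounds. In its setting $P_T\le\sqrt{2I}\,S_T$, so Theorem 1 improves both the leading factor and the measure of benchmark movement.

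*Table I. Regret up to logarithmic factors, for unit HO delays, constant rate spread and HO weight $\gamma$.*

| Method | Regret bound |
|---|---|
| LDA [1] | contains a term linear in $T$ |
| [10], run on all $J^I$ associations | $(I^{3/2}+I^{5/4}\sqrt\gamma)\sqrt{T(1+S_T)}$ |
| [11], combined with our Lemma 1 | $(I\sqrt J+I^{5/4}J^{3/4}\sqrt\gamma+\gamma\sqrt I)\sqrt{T(1+S_T)}$ |
| Theorem 1 | $(I+I^{3/4}\sqrt\gamma)\sqrt{T(1+P_T/\sqrt I)}$ |
| Theorem 2 (lower bound) | the smaller of the previous row and $IT$ |

**Borrowed Tools.** Splitting a convex load cost into unit increments is classical [12]. We use dependent rounding [13], entropic mirror descent on a polytope [14], its truncation for tracking [15], and the Shrinking Dartboard rule [6].

Replacing frequent small moves by a rare, amplified and unbiased one is an idea that Wang et al. [16] apply to the comparator in their analysis. Sampling a single scale comes from randomized multilevel Monte Carlo [17], and exponential potentials are standard [18]. Our lower bound adapts the blocked random-sign constructions of [3], [6], [8]. The main new step is Lemma 2, which makes amplified moves playable under load coupling at only a logarithmic cost.

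## III. System Model & Problem Statement

We use the model of [1], with $I,J,T\ge2$ and natural logarithms. The set of associations is
$$\mathcal X=\Big\{x\in\{0,1\}^{IJ}:\ \sum_jx_{ij}=1\ \ \forall i\Big\},$$
and $y_j=\sum_ix_{ij}$ is the load of BS $j$. In slot $t$ the controller picks $x_t\in\mathcal X$ and then observes all peak rates $c_{ij}(t)>0$. Its throughput utility is
$$g_t(x)=\sum_{i,j}x_{ij}\ln c_{ij}(t)-\sum_jy_j\ln y_j .$$
Its HO cost is $\gamma\|x_t-x_{t-1}\|_A$, where $\gamma\ge0$ and $\|x\|_A^2=\sum a_{ij}x_{ij}^2$. The delays satisfy $0<a_{\min}\le a_{ij}\le a_{\max}$. The first association is free, for both the controller and the benchmark.

Let $D_A$ and $D_{A*}$ be the diameters of $\mathcal X$ in this norm and in its dual. Then
$$D_A\le\sqrt{2Ia_{\max}},\qquad D_{A*}\le\sqrt{2I/a_{\min}}.$$

We make two assumptions on the rates.

- **(A1)** The rates are arbitrary but fixed in advance. They do not react to the controller's random choices.
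- **(A2)** A number $L\ge1$ is known such that $\ln c_{ij}(t)-\ln c_{ij'}(t)\le L$ for all $i,j,j',t$.

A benchmark is any sequence $x_1^\star,\dots,x_T^\star\in\mathcal X$, chosen with knowledge of all rates. The dynamic regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(g_t(x_t^\star)-\gamma\|x^\star_t-x^\star_{t-1}\|_A\Big)-\sum_{t=1}^T\Big(g_t(x_t)-\gamma\|x_t-x_{t-1}\|_A\Big).$$
The benchmark is integral, as in the optimization problem of [1]. This is necessary: with $I=3$, $J=2$ and equal rates, an even fractional split beats every association by a constant in each slot.

Let $P_T=\sum_t\|x_t^\star-x_{t-1}^\star\|_A$, and let $H_T$ be the benchmark's total number of individual HOs. By the Cauchy–Schwarz inequality,
$$2H_T=\sum_t\|x_t^\star-x_{t-1}^\star\|_2^2\le D_{A*}P_T.\tag{2}$$

## IV. Algorithm Design and Analysis

**Reformulation.** Subtracting $\min_j\ln c_{ij}(t)$ from all log-rates of UE $i$ in slot $t$ leaves the regret unchanged. We therefore assume $\ln c_{ij}(t)\in[0,L]$. Define
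$$\Lambda=\max\{L,1+\ln I\},\qquad \hat g_t=g_t/\Lambda,\qquad \lambda=\gamma D_A/\Lambda,$$
$$\ell=\big\lceil\ln\big(4I(I+J)T^2\big)\big\rceil,\qquad b=8\ell,\qquad M=1312\,\ell^2 .$$
On $\mathcal X$ we have $|\hat g_t|\le I$.

The load increments $\delta_y=y\ln y-(y-1)\ln(y-1)$ satisfy $0=\delta_1\le\dots\le\delta_I\le\Lambda$. We add variables $z_{jy}$, $y=1,\dots,I$, which indicate that BS $j$ serves at least $y$ UEs, and set
$$\mathcal P=\Big\{p=(x,z)\in[0,1]^{2IJ}:\ \sum_jx_{ij}=1\ \forall i,\quad \sum_ix_{ij}-\sum_yz_{jy}=0\ \forall j\Big\}.$$
Write these $I+J$ equations as $Bp=\rho$. Every $p\in\mathcal P$ has $\|p\|_1=2I$. Every column of $B$ has $\ell_1$ norm at most two, so $\|B^\top\mu\|_\infty\le2\|\mu\|_\infty$.

Let $v_t\in[-1,1]^{2IJ}$ have entry $\ln c_{ij}(t)/\Lambda$ at $x_{ij}$ and entry $-\delta_y/\Lambda$ at $z_{jy}$. The *lift* of $x\in\mathcal X$ is the point $p\in\mathcal P$ with $z_{jy}=\mathbf 1\{y\le y_j\}$. It satisfies $\hat g_t(x)=\langle v_t,p\rangle$.

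We will also round points outside $\mathcal P$, using the following theorem [13]. Given values in $[0,1]$ on the edges of a bipartite graph, one can round them randomly to $\{0,1\}$ in polynomial time so that each edge keeps its mean and each vertex degree becomes the floor or ceiling of its fractional degree.

For $q=(x,z)\in(0,1)^{2IJ}$, let $Q(q)\in\mathcal X$ be the result of this rounding applied to $\bar x_{ij}=x_{ij}/\sum_{j'}x_{ij'}$.

**Online Algorithm.** An expert with step $\theta\in(0,1]$ divides time into blocks of
$$N=\max\{1,\lfloor1/(M\theta)\rfloor\}$$
slots, the last block possibly shorter. It maintains a base point $p$ in $\mathcal P_\varepsilon=\mathcal P\cap[\varepsilon,1-\varepsilon]^{2IJ}$, where $\varepsilon=1/(JT)$. The initial point $p^\circ\in\mathcal P_\varepsilon$ has all entries equal to $1/J$.

After a block in which the vectors $v_t$ sum to $G$, the base point becomes
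$$p^+=\arg\max_{q\in\mathcal P_\varepsilon}\big\{\theta\langle G,q\rangle-\mathrm{KL}(q,p)\big\}.\tag{3}$$
Here $\mathrm{KL}$ is the sum over coordinates of the Bernoulli relative entropies.

Now fix a block of $n\ge2$ slots with base point $p$. With $\odot$ denoting the entrywise product, put
$$\omega=p\odot(\mathbf 1-p),\qquad\|r\|_p^2=\langle\omega,r\odot r\rangle .$$
Note that $\|r\|_p^2\le2I\|r\|_\infty^2$.

Let $h=\lceil\log_bn\rceil$. For each level $m=0,\dots,h$, cut the block from the left into $n_m=\lceil n/b^m\rceil$ *windows* of $b^m$ slots, the last possibly shorter. Windows of different levels are treated as distinct. They form a tree whose root is the block, whose leaves are the slots, and whose nodes have at most $b$ children.

For $m<h$ and $0\le s\le b$, define the *price problem*
$$V_{m,s}(G)=\min_{\mu\in\mathbb R^{I+J}}\Big\{\frac12\|G-B^\top\mu\|_p^2+\frac{e^{-s/8}}{I+J}\Big\|\cosh\Big(\frac{\mu}{80\,b^m}\Big)\Big\|_1\Big\},\tag{4}$$
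where $\cosh$ acts entrywise. The objective is strictly convex and coercive, so its minimizer is unique.

Let $W$ be a window of level $m<h$ with $s$ earlier siblings. Let $G$ be the sum of $v_t$ over those siblings, and let $\mu$ attain $V_{m,s}(G)$. Set
$$d_W=\omega\odot(G-B^\top\mu),\qquad \pi_W=\frac1{hn_m},\qquad q_W=p+\frac{2\theta}{\pi_W}\,d_W.\tag{5}$$
These quantities are known when $W$ begins, and the numbers $\pi_W$ sum to one.

> **Algorithm 1: One block of an expert**
> 1. Draw the base association $Q(p)$.
> 2. If $n\ge2$, draw one non-root window $W$ with probability $\pi_W$. When $W$ begins, draw $Q(q_W)$ and play it throughout $W$.
> 3. Play the base association in all other slots.
> 4. At the end of the block, update $p$ by (3).

An expert changes its association at most three times per block, counting the change at the start.

The controller follows one of $K=\lceil\log_2\sqrt T\rceil+1$ experts at a time. Its parameters are
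$$\theta_k=2^{1-k}\frac{I}{I+M\lambda}\quad(k=1,\dots,K),\qquad \beta=\sqrt{\frac{\ln K}{TI(I+\lambda)}}.$$

> **Algorithm 2: Lazy Integral Associations (LIA)**
>
> If $\lambda>IT$, keep one association forever. Otherwise let $w_1$ be uniform, draw $k_1\sim w_1$, and in each slot $t$:
> 1. Obtain $x_t^k$ from each expert and implement $x_t=x_t^{k_t}$.
> 2. Observe the rates and compute the scores $\phi_t^k=\hat g_t(x_t^k)-6M\lambda\theta_k$.
> 3. Set $w_{t+1}^k\propto w_t^ke^{\beta\phi_t^k}$.
> 4. With probability $e^{\beta(\phi_t^{k_t}-I)}$ keep $k_{t+1}=k_t$. Otherwise draw $k_{t+1}\sim w_{t+1}$.

**Performance Analysis.** All proofs are in the appendix. The first lemma says that rounding loses nothing on $\mathcal P$, and that leaving $\mathcal P$ costs a constant per unit of constraint violation.

*Lemma 1.* For every $q\in(0,1)^{2IJ}$ and every $t$,
$$\mathbb E\,\hat g_t(Q(q))\ge\langle v_t,q\rangle-2\|Bq-\rho\|_1 .$$

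The second lemma measures what one excursion earns.

*Lemma 2.* Consider a block of $n\le N$ slots with base point $p$, in which the vectors $v_t$ sum to $G$. All points $q_W$ lie in $(0,1)^{2IJ}$. Moreover, there is a vector $r=G-B^\top\mu$ with $\theta\|r\|_\infty\le1$ such that the expert's decisions $x_t^\theta$ satisfy
$$\sum_{t\in\text{block}}\mathbb E\,\hat g_t(x_t^\theta)\ \ge\ \langle G,p\rangle+\theta\|r\|_p^2-4\theta nI .$$

The gain $\theta\|r\|_p^2$ cancels the stability term in the analysis of (3), which can be of order $\theta n^2I$. The expert therefore has the guarantee of a learner that updates in every slot.

*Lemma 3.* For every $\theta\in(0,1]$ and every benchmark,
$$\sum_{t=1}^T\big(\hat g_t(x_t^\star)-\mathbb E\,\hat g_t(x_t^\theta)\big)\le\frac{12\ell(I+H_T)}{\theta}+4\theta IT .$$

***Theorem 1.*** Under (A1)–(A2), LIA satisfies, against every benchmark in $\mathcal X$,
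$$\mathbb E[\mathcal R_T]\le94\sqrt{\ell\,T\,(I+H_T)\,\Lambda\,(I\Lambda+M\gamma D_A)} .$$
The bound holds even if the benchmark is not charged for its HOs. In particular, by (2),
$$\mathbb E[\mathcal R_T]=O\Big(\ell^2\sqrt{T\,(I+D_{A*}P_T)\,L\,(IL+\gamma D_A)}\Big),$$
with an absolute implied constant.

***Theorem 2.*** Let $\kappa=\sqrt{a_{\max}/a_{\min}}$ and $P\ge0$, and put
$$\mathcal V=\min\Big\{ILT,\ \sqrt{T\,(I+D_{A*}P)\,L\,(IL+\gamma D_A)}\Big\}.$$
For every randomized controller there are rates satisfying (A1)–(A2) and a benchmark with $P_T\le P$ such that $\mathbb E[\mathcal R_T]\ge c_0\mathcal V/\kappa^2$, where $c_0>0$ is an absolute constant. If $J$ divides $I$, this also holds for controllers that may play in the convex hull of $\mathcal X$.

**Discussion.** A fixed association with balanced loads has regret at most $ILT$. The minimax regret over benchmarks with $P_T\le P$ therefore lies between $c_0\mathcal V/\kappa^2$ and $O(\ell^2\mathcal V)$. When $\kappa$ is bounded and $J$ divides $I$, fractional decisions can improve on integral ones by at most logarithmic factors.

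In each block, an expert solves (3) once, solves (4) at most once, and rounds at most twice. We assume that these convex programs are solved exactly, as is customary for projections. The constants are not optimized, and we make no empirical claims.

## V. Extensions

**Time-varying HO delays.** The proof of Theorem 1 uses only two properties of the HO cost: it is zero when $x_t=x_{t-1}$, and it never exceeds $\gamma D_A$. The first bound of the theorem thus holds for any nonnegative HO cost that vanishes without a change, with $\gamma D_A$ replaced by a known upper bound on that cost. This covers flat reconfiguration fees. It also covers unknown matrices $A_t$ with entries at most $a_{\max}$, for which the upper bound is $\gamma\sqrt{2Ia_{\max}}$.

**Reconfiguration budgets.** Fix an integer $N\ge1$ and run a single expert with $\theta=1/(MN)$. It changes the association in at most $3\lceil T/N\rceil$ slots. By Lemma 3, its expected throughput regret is
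$$O\Big(\Lambda\ell^3(I+H_T)N+\Lambda IT/N\Big).$$
For $N=\lceil\sqrt T\rceil$ and a fixed benchmark, this is $\tilde O(IL\sqrt T)$ with at most $3\lceil\sqrt T\rceil$ reconfigurations. Theorem 2, with $\gamma=P=0$ and unit delays, shows that unlimited reconfiguration can improve this only by logarithmic factors.

## VI. Conclusions

For rates that are fixed in advance and have bounded spread, integral associations need no linear discretization error. One priced excursion per block attains the minimax dynamic regret up to logarithmic factors whenever the HO delays are comparable. It remains open to close the logarithmic gap and to find the exact dependence on highly unequal delays.

## Appendix

**Proof of Lemma 1.** Write $q=(x,z)$. Let $\Delta_1$ and $\Delta_2$ be the $\ell_1$ norms of the UE part and the BS part of $Bq-\rho$. Normalizing the rows gives $\|\bar x-x\|_1=\Delta_1$. Hence $\bar y_j=\sum_i\bar x_{ij}$ and $\zeta_j=\sum_yz_{jy}$, which both lie in $[0,I]$, satisfy
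$$\sum_j|\bar y_j-\zeta_j|\le\Delta_1+\Delta_2 .$$

Let $\psi$ be the piecewise linear interpolation of $y\ln y$ at $0,1,\dots,I$. The rounded load of BS $j$ has mean $\bar y_j$ and equals $\lfloor\bar y_j\rfloor$ or $\lceil\bar y_j\rceil$. Therefore
$$\mathbb E\,g_t(Q(q))=\sum_{i,j}\bar x_{ij}\ln c_{ij}(t)-\sum_j\psi(\bar y_j).$$
The first sum is at least $\sum x_{ij}\ln c_{ij}(t)-\Lambda\Delta_1$. The function $\psi$ is $\Lambda$-Lipschitz, and $\psi(\zeta_j)\le\sum_y\delta_yz_{jy}$ because the $\delta_y$ are nondecreasing. So the second sum is at most $\sum\delta_yz_{jy}+\Lambda(\Delta_1+\Delta_2)$. Dividing by $\Lambda$ proves the lemma. ∎

**Proof of Lemma 2.** If $n=1$, take $r=G$. The claim follows from Lemma 1 and $\|r\|_p^2\le2I$. Now let $n\ge2$. Then $N\ge2$, so $\theta n\le1/M$. Also $h\le\ell$. Write $G_W=\sum_{t\in W}v_t$.

*Step 1: the prices are bounded.* Fix a window $U$ of level $m+1$ with children $W_1,\dots,W_{b'}$ in time order, where $b'\le b$. For $0\le s\le b'$, let $G_s=G_{W_1}+\dots+G_{W_s}$, and let $\mu_s$ attain $V_s:=V_{m,s}(G_s)$. Put
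$$r_s=G_s-B^\top\mu_s,\qquad \sigma=80b^m,\qquad \alpha_s=\frac{e^{-s/8}}{I+J}.$$
By (5), $d_{W_{s+1}}=\omega\odot r_s$ for $s<b'$. Comparing $\mu_s$ with $\mu=0$ in (4) gives
$$\frac{\alpha_s}{2}\,e^{\|\mu_s\|_\infty/\sigma}\le V_s\le IT^2+1\le2IT^2 .$$
Thus $\|\mu_s\|_\infty\le\sigma(\ell+s/8)\le\sigma b/4$. Since $\|G_s\|_\infty\le b^{m+1}$, we obtain
$$\|\mu_s\|_\infty\le20\,b^{m+1},\qquad\|r_s\|_\infty\le41\,b^{m+1}.\tag{6}$$

Define $\mu_U=\mu_{b'}$ and $r_U=r_{b'}$. For a leaf $W=\{t\}$, define $\mu_W=0$ and $r_W=v_t$. Then every window $W$, of any level $m$, satisfies
$$r_W=G_W-B^\top\mu_W,\qquad\|\mu_W\|_\infty\le20\,b^m.\tag{7}$$

*Step 2: the excursions stay in the cube.* Let $W$ have level $m<h$. Then $b^m<n$, so $n_m\le2n/b^m$. By (5) and (6), entrywise,
$$|q_W-p|\le2\theta h\cdot\frac{2n}{b^m}\cdot41b^{m+1}\,\omega=164\,\theta nhb\,\omega\le\omega .$$
As $\omega<\min\{p,\mathbf 1-p\}$ entrywise, $q_W\in(0,1)^{2IJ}$.

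Let $r$ be the vector $r_U$ of the root. By (6), $\theta\|r\|_\infty\le41\theta b^h\le41\theta bn\le1$, as required.

*Step 3: the potential pays for the violations.* For a non-root window $W$, define
$$\Gamma_W=\langle d_W,G_W\rangle-2|W|\,\|Bd_W\|_1 .$$
In the setting of Step 1, we claim that for $s<b'$ and $W=W_{s+1}$,
$$V_{s+1}\le V_s+\Gamma_W+\tfrac12\|r_W\|_p^2.\tag{8}$$

Write $d=d_W$ and $Z=\alpha_s\|\cosh(\mu_s/\sigma)\|_1$, so that $V_s=\frac12\|r_s\|_p^2+Z$. The optimality condition of (4) is
$$Bd=\frac{\alpha_s}{\sigma}\sinh(\mu_s/\sigma),\qquad\text{which implies}\qquad\|Bd\|_1\le Z/\sigma.\tag{9}$$

We bound $V_{s+1}$ by evaluating its objective at $\mu_s+\mu_W$. By (7), the quadratic part equals
$$\tfrac12\|r_s+r_W\|_p^2=\tfrac12\|r_s\|_p^2+\langle d,G_W\rangle-\langle Bd,\mu_W\rangle+\tfrac12\|r_W\|_p^2.\tag{10}$$
The other part is $e^{-1/8}Y$, where $Y=\alpha_s\|\cosh((\mu_s+\mu_W)/\sigma)\|_1$. By (7), $\|\mu_W/\sigma\|_\infty\le1/4$. For real $a$ and $|u|\le1/4$,
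$$e^{-1/4}\cosh a\le\cosh(a+u)\le\cosh a+u\sinh a+\tfrac1{16}\cosh a ,$$
where the upper bound uses $e^{\pm u}\le1\pm u+u^2$. Together with (9), this gives
$$e^{-1/4}Z\le Y\le Z+\langle Bd,\mu_W\rangle+Z/16 .$$
Since $(1-e^{-1/8})e^{-1/4}-\frac1{16}>\frac1{40}$,
$$e^{-1/8}Y=Y-(1-e^{-1/8})Y\le Z+\langle Bd,\mu_W\rangle-Z/40.\tag{11}$$
When we add (10) and (11), the terms $\langle Bd,\mu_W\rangle$ cancel. By (9), $Z/40\ge2b^m\|Bd\|_1\ge2|W|\,\|Bd\|_1$. This proves (8).

*Step 4: summing over the tree.* We have $V_0=1$ and $V_{b'}\ge\frac12\|r_U\|_p^2$. Summing (8) over $s$ yields
$$\tfrac12\|r_U\|_p^2\le1+\sum_{W\text{ child of }U}\Big(\Gamma_W+\tfrac12\|r_W\|_p^2\Big).$$
Now sum over all internal nodes $U$, of which there are at most $1+2n/(b-1)\le n$. The squared norms cancel except at the root and the leaves. Each leaf contributes $\frac12\|v_t\|_p^2\le I$. Hence
$$\sum_{W\ne\text{root}}\Gamma_W\ge\tfrac12\|r\|_p^2-2nI.\tag{12}$$

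Finally, $Bp=\rho$ implies $Bq_W-\rho=(2\theta/\pi_W)Bd_W$. By Lemma 1, if $W$ is drawn, the expected sum of $\hat g_t(x_t^\theta)$ over the block is at least $\langle G,p\rangle+(2\theta/\pi_W)\Gamma_W$. Averaging with the weights $\pi_W$ and applying (12) completes the proof. ∎

**Proof of Lemma 3.** By (A1), the base points are deterministic. Fix a block, with $p,G,r$ as in Lemma 2, and let $u\in\mathcal P_\varepsilon$. The optimality condition of (3) gives
$$\theta\langle G,u-p^+\rangle\le\mathrm{KL}(u,p)-\mathrm{KL}(u,p^+)-\mathrm{KL}(p^+,p).$$
Since $B(p^+-p)=0$, we have $\langle G,p^+-p\rangle=\langle r,p^+-p\rangle$.

Let $X$ be a Bernoulli variable with mean $p_0\in(0,1)$, and let $q_0\in[0,1]$ and $|a|\le1$. The variational formula for relative entropy gives
$$a(q_0-p_0)-\mathrm{KL}(q_0,p_0)\le\ln\mathbb E\,e^{a(X-p_0)}\le a^2p_0(1-p_0).$$
Applying this to each entry of $\theta r$, we obtain
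$$\langle G,u-p\rangle\le\frac{\mathrm{KL}(u,p)-\mathrm{KL}(u,p^+)}{\theta}+\theta\|r\|_p^2 .$$
Lemma 2 cancels the last term:
$$\langle G,u\rangle-\sum_{t\in\text{block}}\mathbb E\,\hat g_t(x_t^\theta)\le\frac{\mathrm{KL}(u,p)-\mathrm{KL}(u,p^+)}{\theta}+4\theta nI.\tag{13}$$

Let $p_t^\star$ be the lift of $x_t^\star$, and put $u_t=(1-1/T)p_t^\star+p^\circ/T\in\mathcal P_\varepsilon$. One HO changes at most four coordinates of the lift, so $\sum_{t\ge2}\|u_t-u_{t-1}\|_1\le4H_T$. We apply (13) in each block, with $u$ equal to the value of $u_t$ at the block's first slot. Besides $4\theta IT$, three terms arise.

- Replacing $p_t^\star$ by $u_t$ costs at most $4I$ in total, since $\|p_t^\star-u_t\|_1\le4I/T$.
- Freezing $u_t$ within blocks costs at most $4NH_T\le4H_T/\theta$.
- The divergences telescope, up to the changes of $u$ between blocks. On $\mathcal P_\varepsilon$, the partial derivatives of $\mathrm{KL}(\cdot,p)$ are at most $2\ln(1/\varepsilon)\le2\ell$ in absolute value. So $\mathrm{KL}(u_1,p^\circ)\le2\ell\|u_1-p^\circ\|_1\le8\ell I$, and the changes of $u$ add at most $8\ell H_T$. The total contribution is at most $8\ell(I+H_T)/\theta$.

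These three terms sum to at most $12\ell(I+H_T)/\theta$. ∎

**Proof of Theorem 1.** Let $F=\sqrt{\ell T(I+H_T)(I+M\lambda)}$. We drop the benchmark's HO cost and show that $\mathbb E[\mathcal R_T]/\Lambda\le94F$.

If $\lambda>IT$, the controller never moves, and $\mathcal R_T/\Lambda\le2IT\le2F$. So assume $\lambda\le IT$, which implies $\lambda\le F$.

*The meta-learner.* Condition on the randomness of all experts. The scores are then fixed and lie in $[-7I,I]$.

We first check by induction that $k_t\sim w_t$. Put $\chi=\sum_kw_t^ke^{\beta(\phi_t^k-I)}$. Index $k$ is obtained by keeping with probability $\chi w_{t+1}^k$, and by redrawing with probability $(1-\chi)w_{t+1}^k$. These sum to $w_{t+1}^k$.

Each redraw has probability at most $8\beta I$. Hence the expected number of maximal runs of constant $k_t$ is at most $1+8\beta IT$.

Consider a run of $n$ slots that follows expert $k$, whose block length is $N_k$. The run meets at most $n/N_k+2$ blocks, and $1/N_k\le2M\theta_k$. It therefore contains at most $6M\theta_kn+7$ changes of association, including the one at its start. After division by $\Lambda$, each change costs at most $\lambda$. So the controller's objective, divided by $\Lambda$, is at least $\sum_t\phi_t^{k_t}$ minus $7\lambda$ per run.

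For scores in an interval of length $8I$, the Hedge bound [18, Thm. 2.2] states that, for each $k$,
$$\sum_t\big(\phi_t^k-\langle w_t,\phi_t\rangle\big)\le\frac{\ln K}\beta+8\beta I^2T .$$
Put $E_k=\sum_t(\hat g_t(x_t^\star)-\mathbb E\phi_t^k)$. Taking expectations, we get for every $k$
$$\frac{\mathbb E[\mathcal R_T]}\Lambda\le E_k+\frac{\ln K}{\beta}+8\beta I^2T+7\lambda(1+8\beta IT)\le E_k+64F .$$
The last step uses the value of $\beta$, together with $\ln K\le\ell$ and $\lambda\le F$.

*The best expert.* By Lemma 3,
$$E_k\le\frac{12\ell(I+H_T)}{\theta_k}+6\theta_kT(I+M\lambda).$$
Let $\theta^\star=F/(T(I+M\lambda))$. Then $\theta^\star\ge\sqrt{\theta_1/T}\ge\theta_K$.

If $\theta^\star\le\theta_1$, some $\theta_k$ lies in $[\theta^\star/2,\theta^\star]$, and for this expert $E_k\le30F$. If $\theta^\star>\theta_1$, then $F>IT$, and the range of the scores gives $E_k\le8IT\le8F$. This proves the first bound. The second follows from (2) and $\Lambda\le\ell L$. ∎

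**Proof of Theorem 2.** Label the BSs $0,\dots,J-1$, and call BS $i\bmod J$ the *home* of UE $i$. With every UE at home, the loads differ by at most one. This association thus minimizes $\sum_jy_j\ln y_j$ over $\mathcal X$, and also over its convex hull if $J$ divides $I$. Denote the minimum by $\Phi$.

Pair each odd $i<I$ with $i+1$. There are $\lfloor I/2\rfloor\ge I/3$ pairs. The two UEs of a pair have different homes, and swapping them preserves all loads.

*The rates.* Let $\tau=1+\lfloor\gamma D_A/(\kappa IL)\rfloor$. For positive integers $S,n$ with $Sn\tau\le T$, divide the first $Sn\tau$ slots into $S$ epochs. Each epoch consists of $n$ spells of $\tau$ slots.

For each pair and each spell, draw an independent uniform sign $\xi$. During the spell, the odd UE of the pair has log-rate $L\xi$ at its home. All other log-rates are zero, including those in leftover slots. Every realization satisfies (A1)–(A2). We evaluate $g_t$ on these rates without the shift of Sec. IV.

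*The controller.* Its decision in the first slot of a spell is independent of that spell's signs. Holding this decision through the spell would give an expected log-rate sum of zero. A change $\Delta$ at a later slot of the spell increases that sum by at most
$$L(\tau-1)\sqrt{I/2}\,\|\Delta\|_2\le\gamma\sqrt{a_{\min}}\,\|\Delta\|_2\le\gamma\|\Delta\|_A ,$$
where we used $D_A\le\kappa\sqrt{2Ia_{\min}}$. No such change earns more than it costs. Hence the controller's expected objective is at most $-T\Phi$.

*The benchmark.* In each epoch, it keeps a pair at home if the pair's $n$ signs have a positive sum, and swaps the pair otherwise. It does not move after the last epoch. Thus $P_T\le(S-1)D_A$, and its HO cost is at most $(S-1)\kappa IL\tau$.

Khintchine's inequality gives $\mathbb E|\xi_1+\dots+\xi_n|\ge\sqrt{n/2}$. So each pair earns an expected log-rate sum of at least $\frac12L\tau\sqrt{n/2}$ per epoch. Let $n_0=\lceil(18\kappa)^2\rceil$. If $n\ge n_0$ or $S=1$, averaging over the signs gives
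$$\mathbb E[\mathcal R_T]\ge\frac{SIL\tau\sqrt n}{9}-(S-1)\kappa IL\tau\ge\frac{SIL\tau\sqrt n}{18}.\tag{14}$$

*The parameters.* Suppose first that $T\ge n_0\tau$. Choose
$$S=\min\big\{1+\lfloor P/D_A\rfloor,\ \lfloor T/(n_0\tau)\rfloor\big\},\qquad n=\lfloor T/(S\tau)\rfloor\ge n_0 .$$
Then $P_T\le P$, and (14) is at least $\frac1{18}IL\sqrt{S\tau T/2}$.

If the first term attains the minimum, we use $D_AD_{A*}\le2\kappa I$ and $1+\lfloor a\rfloor\ge(1+a)/2$ for $a\ge0$ to get
$$S\ge\frac{I+D_{A*}P}{4\kappa I},\qquad\tau\ge\frac{IL+\gamma D_A}{2\kappa IL}.$$
The regret is then at least $\mathcal V/(72\kappa)$. If the second term attains the minimum, then $S\ge T/(2n_0\tau)$, and the regret is at least $ILT/(36\sqrt{n_0})$.

Suppose finally that $T<n_0\tau$. Use a single spell of length $\min\{\tau,T\}\ge T/n_0$. Shortening a spell preserves the bound on the controller, so (14) with $S=n=1$ gives regret at least $ILT/(18n_0)$.

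In every case, the regret averaged over the signs is at least $c_0\mathcal V/\kappa^2$. Some fixed realization of the signs attains at least this value. ∎
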